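# Near-Optimality of Leverage Subdata among All Sequential Selection Rules for Linear Model Discrimination with Elliptical Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Yu and Wang (2022) asked for the subdata that minimizes the joint entropy of a linear model and its coefficients. They proposed the rows of largest leverage as a surrogate, and left open the case of growing dimension and the choice of the subdata size. We address these questions for normal errors of known variance and centered elliptical covariates. In every dimension and for every prior with a finite second moment, no selection rule gains more information than the rows of largest Mahalanobis distance, even if it reads the responses as it goes. This holds up to an arbitrarily small relative change in the capacity of the rows and an additive term that is polylogarithmic in the full data size and the signal-to-noise ratio. Leverage scores have the same property when no row dominates the full data. For spherical covariates, polynomial sparsity and equal known nonzero coefficients, we also find, under mild growth and tail conditions, the sharp threshold at which the expected number of selection errors can tend to zero.

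**Keywords** Big Data · Discrimination Design · Entropy · Leverage score · Measurement constraints · Sequential design

**Mathematics Subject Classification (2010)** 62K05 · 62J05 · 62B10

## 1 Introduction

When covariates are plentiful and responses are costly, a regression has to be run on a small part of the rows. Most methods for choosing that part take the model as known and aim at precise coefficients. See Ma et al. (2015), Wang et al. (2019) and Yang et al. (2026).

If the model is unknown, the subdata must also tell the candidates apart. Following Lindley (1956), Box and Hill (1967) measured this ability by the entropy of the model, and Borth (1975) by the joint entropy of the model and its parameters. Yu and Wang (2022) brought the joint criterion to subdata selection. They replaced it by a surrogate, which keeps the rows with the largest leverage scores, and studied the consistency of BIC on those rows in fixed dimension. Chasiotis and Karlis (2023) later proposed competing algorithms. To our knowledge, it has not been determined how far any of these methods is from the optimum of the entropy criterion.

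For a single model of fixed dimension with elliptical covariates, the rows of largest Mahalanobis distance form a D-optimal design (Pronzato and Wang, 2021; Glemser and Schwabe, 2023; see also Riquelme et al., 2017). The symmetry behind that result is lost under model uncertainty. A prior over models is not rotation invariant, the responses follow a mixture with up to $2^p$ components, and the subdata may have fewer rows than columns. A rule can also use early responses to seek rows that separate the surviving models. Such sequential rules are known to help for some designs (Malloy and Nowak, 2014). General limits on their benefit hold up to constant or logarithmic factors (Arias-Castro et al., 2013; Davenport et al., 2016).

We show that, for centered elliptical covariates and normal errors of known variance, all this freedom is worth almost nothing. Theorem 1 bounds the information gained by every sequential rule from above, and that of the rows of largest distance from below, by the same functional. The bounds differ by a factor $1\pm\epsilon$ in its argument and by a polylogarithmic additive term. They hold for every dimension, scatter matrix and prior with a finite second moment. For normal covariates, it follows that a uniform subsample of size $(1+\epsilon)r$ matches every sequentially chosen subdata of size $r\le n/2$, up to the additive term. Theorem 2 treats the entropy of the model alone. Theorem 3 determines the subdata size needed for selection when the covariates are spherical and the nonzero coefficients are equal, under growth and tail conditions.

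The functional is a form of the replica formula (Tanaka, 2002; Guo and Verdú, 2005). For independent rows and independent coefficients, that formula was proved by Reeves and Pfister (2019) and Barbier et al. (2019). Reeves (2017) postulated more general versions, and Reeves et al. (2019) and Luneau et al. (2020) treated ranges of sublinear sparsity. Our problem needs two things that these works do not provide. The rows are chosen by a rule that sees the whole pool and the responses, so they are neither independent nor normal. The error must also be small enough to resolve a posterior entropy that is a vanishing fraction of the prior entropy.

Section 2 describes the setting, and Section 3 introduces the functional and the selection rule. The results are stated in Section 4 and illustrated in Section 5. Section 6 discusses their limits. All proofs are in the Appendix.

## 2 Preliminaries

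We consider the model
$$y_i=x_i^{\mathrm T}\beta+\zeta_i,\qquad i=1,\dots,n,\tag{1}$$
where $n\ge2$, $x_i\in\mathbb R^p$, and the $\zeta_i$ are independent $N(0,\sigma^2)$ errors with $\sigma$ known. Let $S$ be the set of active variables. The pair $\Theta=(S,\beta)$ may have any prior with $E\|\beta\|^2<\infty$. It is independent of the errors and of the covariate matrix $X$.

The covariates are centered and elliptical:
$$x_i=d_i\Sigma^{1/2}u_i .\tag{2}$$
Here $\Sigma$ is positive definite, the $u_i$ are independent and uniform on the unit sphere, and the Mahalanobis distances $d_1\ge\dots\ge d_n>0$ are arbitrary fixed numbers. A sample from a centered normal, multivariate $t$ or other elliptical distribution takes this form after we condition on its distances and sort them. Put
$$\theta=\Sigma^{1/2}\beta,\qquad V=E\|\theta\|^2,\qquad a_i=\frac{d_i^2}{p\sigma^2},\qquad L=\log\{2n(1+a_1V)\}.$$
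We call $a_i$ the *gain* of row $i$. The signal-to-noise ratio of that row is $a_iV$.

A *sequential rule* $\mathcal R$ of size $r$ picks $r$ distinct rows, one at a time, and observes their responses. Each choice may depend on all of $X$, on earlier responses and on independent randomization. The rule may know $\Sigma$ and the prior, and its computing time is unrestricted.

For a function $U$ of $\Theta$, let $I(U;\mathcal R)$ be the mutual information between $U$ and the selected responses, conditional on $X$ and the randomization. This is the expected fall in the entropy of $U$. The entropy criterion therefore asks us to maximize $I(\Theta;\mathcal R)$.

## 3 Motivation and Methodology

Suppose that $\theta$ is known up to squared error $v$. A row with gain $a$ and a random direction then carries at most $\frac12\log(1+av)$ nats. We call
$$C_r(v)=\frac12\sum_{k=1}^r\log(1+a_kv)\tag{3}$$
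the *capacity* of the $r$ most distant rows. For a concave function $C$, write $C^*(\lambda)=\sup_{v\ge0}\{C(v)-\lambda v/2\}$.

The prior enters through an experiment that involves no design. Let $j(\theta,\lambda)$ be the Kullback–Leibler divergence of $N(\sqrt\lambda\,\theta,I_p)$ from its mixture over the prior, and define
$$\phi_C(\theta)=\inf_{\lambda>0}\{j(\theta,\lambda)+C^*(\lambda)\},\qquad \Phi(C)=E\,\phi_C(\theta).\tag{4}$$
The functional $\Phi$ is increasing in $C$, and it depends on the rows only through their gains. This suggests ignoring the directions altogether.

**Algorithm 1: Selection by distance or leverage**

*Input:* $X$ and a size $r\le n$, which may be smaller than $p$.

1. If $\Sigma$ is known, keep the $r$ rows with the largest $x_i^{\mathrm T}\Sigma^{-1}x_i$. Call this rule $\mathrm{MAH}_r$.
2. Otherwise keep the $r$ rows with the largest leverage scores $h_{ii}=x_i^{\mathrm T}(X^{\mathrm T}X)^{-1}x_i$. Call this rule $\mathrm{LEV}_r$.

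The second rule is that of Yu and Wang (2022) without their check on the condition number. For it we assume, with a large constant $K$, that
$$K\,p\,d_1^2\log n\le\sum_{i=1}^nd_i^2 .\tag{5}$$
Roughly, no leverage score exceeds $1/(K\log n)$. No such condition is needed for $\mathrm{MAH}_r$.

## 4 Entropy Optimality and Subdata Size

**Theorem 1** *For every $\epsilon\in(0,1)$ there is a constant $K$, depending only on $\epsilon$, such that the following hold under (1) and (2) for all $n$, $p$, $r\le n$ and all priors with a finite second moment.*

*(i) Every sequential rule $\mathcal R$ of size $r$ satisfies*
$$I(\Theta;\mathcal R)\le\Phi\{(1+\epsilon)C_r\}+KL^5 .$$

*(ii) The $r$ most distant rows satisfy*
$$I(\Theta;\mathrm{MAH}_r)\ge\Phi\{(1-\epsilon)C_r\}-KL^5 .$$
*Under (5), so does $\mathrm{LEV}_r$.*

Together with Lemma 1 in the Appendix, this gives
$$\sup_{\mathcal R}I(\Theta;\mathcal R)\sim I(\Theta;\mathrm{MAH}_r)\sim\Phi(C_r)\qquad\text{whenever }\Phi(C_r)/L^5\to\infty .$$
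Thus one rule, which uses neither the prior nor the responses, is asymptotically optimal for all such priors at once.

Theorem 1 is stronger than this ratio statement, because $\epsilon$ multiplies the capacity and not the information. A few more rows can therefore absorb it.

**Corollary 1** *Let $c,\epsilon\in(0,1)$, $2r\le n$ and $r^+=\lceil(1+\epsilon)r\rceil$. Suppose that $d_{2r}^2\ge c\,r^{-1}\sum_{k\le r}d_k^2$. There is a constant $K=K(c,\epsilon)$ such that every sequential rule of size $r$ satisfies*
$$I(\Theta;\mathcal R)\le I(\Theta;\mathrm{MAH}_{r^+})+KL^5 .$$
*Under (5), the same holds with $\mathrm{LEV}_{r^+}$. If instead the $x_i$ are independent $N(0,\Sigma)$, the inequality holds for a uniform subsample of size $r^+$, with $a_1=\sigma^{-2}$ in $L$ and no condition on the distances.*

A rule might give up information about the coefficients in order to learn more about the model. The next theorem limits what this can achieve.

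**Theorem 2** *In the setting of Theorem 1, for every function $U$ of $\Theta$ and every sequential rule of size $r$,*
$$I(U;\mathcal R)\le I(U;\mathrm{MAH}_r)+\epsilon\,I(\Theta;\mathrm{MAH}_r)+KL^5 .$$
*Under (5), the same holds with $\mathrm{LEV}_r$.*

The choice $U=S$ gives the criterion of Box and Hill (1967).

We now turn to the subdata size. Let $\Sigma=I_p$, and let $S$ be uniform among the sets of size $s$. Let $\beta_j=\beta_0>0$ on $S$ and $\beta_j=0$ elsewhere, with $s$ and $\beta_0$ known. Define
$$A_r=\frac{\sum_{k\le r}\log(1+a_ks\beta_0^2)}{2s\log(p/s)},\qquad B_r=\frac{\beta_0^2\sum_{k\le r}a_k}{2(\sqrt{\log p}+\sqrt{\log s})^2}.$$

**Theorem 3** *In this model let $p\to\infty$, $s=p^{\vartheta+o(1)}$ with $0<\vartheta<1$, and $L=p^{o(1)}$.*

*(i) If $\limsup\min(A_r,B_r)<1$, there is $c>0$ such that, for large $p$, every sequential rule of size $r$ and every selector $\hat S$ have $E|\hat S\triangle S|\ge p^c$.*

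*(ii) Suppose that $\liminf\min(A_r,B_r)>1$, and that $\sum_{k\le s^{1-\delta}}a_k=o(\sum_{k\le r}a_k)$ for every $\delta>0$. Then some selector based on $\mathrm{MAH}_r$ has $E|\hat S\triangle S|\to0$, and hence $P(\hat S=S)\to1$. The same holds for $\mathrm{LEV}_r$ if $p\,d_1^2\log n=o(\sum_{i\le n}d_i^2)$.*

The critical size is thus the point at which $\min(A_r,B_r)$ crosses one. Thresholds of these two shapes are familiar for independent normal rows and for the sequence model (Reeves et al., 2019; Genovese et al., 2012; Butucea et al., 2018). Part (i) shows that no way of choosing the rows moves them.

If $\sum_id_i^2=np$ and the last condition in (ii) holds, then $\sum_{k\le r}a_k$ is asymptotic in probability to $n(p\sigma^2)^{-1}$ times the sum of the $r$ largest leverage scores. The detection condition of Yu and Wang (2022) is stated in terms of this leverage sum. Theorem 3 gives its sharp form in growing dimension and shows that a second condition, on $A_r$, is also needed.

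## 5 Examples

**All-subset priors.** Give the $2^p$ models equal probability and the active coefficients a normal prior. Suppose that $V\sum_{k\le r}a_k=O(p)$ and $L^5=o(p)$. Then $I(\Theta;\mathrm{MAH}_r)\le C_r(V)=O(p)$. By Theorem 2, for any $\Sigma$, no rule improves on the posterior model entropy of $\mathrm{MAH}_r$ by more than $o(p)$. The prior model entropy is $p\log2$.

**Power-law distances.** Let $a_k=a_1k^{-\chi}$ with $0\le\chi<1$. The exponent $\chi=2/\nu$ corresponds to $t$ tails with $\nu>2$ degrees of freedom. Corollary 1 applies with $c=(1-\chi)/2$. In Theorem 3, $A_r>1$ forces $r\ge s/L$, so the tail condition holds. The requirement $B_r>1$ becomes, to first order,
$$r>\left\{\frac{2(1-\chi)(\sqrt{\log p}+\sqrt{\log s})^2}{a_1\beta_0^2}\right\}^{1/(1-\chi)} .$$

**An additive term is necessary.** Take standard normal covariates, $\sigma=1$, $r=q^2$ and $n=\lceil e^q\rceil$, where $q\le p$ and $q\to\infty$. Let $\beta_1,\dots,\beta_q$ be independent $N(0,1/r)$, and let the other coefficients vanish. A uniform subsample of size $r^+$ gains at most $\frac q2\log\{2+\epsilon+o(1)\}$.

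Since $P(\chi_q^2\ge2q)=e^{-q(1-\log2)/2+o(q)}$, with high probability some $r$ rows have squared norm at least $2q$ in the first $q$ coordinates. Their directions in those coordinates are uniform, so they gain at least $\frac q2\{\log3-o(1)\}$. Hence the additive term in Corollary 1 cannot be $o(\log n)$.

## 6 Conclusion and remarks

For elliptical covariates, the rows of largest distance solve the entropy problem up to the errors in Theorem 1, and so do the rows of largest leverage under (5). Searching over directions and adapting to the responses add little once the total information is well above $L^5$.

The results have limits. The constants are large, and the best power of $L$ lies somewhere between one and five. The selector in Theorem 3 uses exhaustive search and knows $s$ and $\beta_0$. Part (i) of that theorem concerns the expected number of errors, and we do not show that the probability of an error tends to one. Finally, some assumption on the directions is needed, since sequential rules do improve the thresholds when the rows are coordinate vectors (Malloy and Nowak, 2014).

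## Appendix

## A Technical details

The proofs trade rows for a direct noisy observation of $\theta$, as in the interpolation method (Barbier et al., 2019) and its Hamilton–Jacobi interpretation (Mourrat, 2021). The use of side observations to reduce posterior correlations goes back to Montanari (2008) and Eldan (2020). Our use of reverse hypercontractivity follows Liu et al. (2020).

Throughout, $\eta>0$ is a small constant, and $K$ depends only on $\epsilon$, $\eta$ and the constant $\gamma$ below. Its value may change from line to line. Write $c(w)=\frac12\log(1+w)$. Let $W_\lambda$ be $\lambda\theta$ plus an independent standard Brownian motion at time $\lambda$, and put $J(\lambda)=I(\theta;W_\lambda)=Ej(\theta,\lambda)$. We use four standard facts.

**(F1)** The function $J$ is concave, and $2J'(\lambda)$ is the expected trace of the posterior covariance (Guo et al., 2005). This also holds conditionally on other data. The function $j(\theta,\cdot)$ is nondecreasing. Since $J(\lambda)\le\lambda V/2$, we have $\Phi(C)\le C(V)$. If $\|\theta\|^2\le V$ surely, then $j\le2\lambda V$ and $\phi_C\le C(4V)$. Note that $C_r(4V)\le rL$.

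**(F2)** Let $T$ be a discrete function of $\theta$, and let a subscript $T$ refer to the conditional prior. Then $J_T(\lambda)\le E\{j(\theta,\lambda)\mid T\}$ and $j\le j_T-\log P(T)$, where $P(T)$ is the probability of the value taken.

**(F3)** If $L_U$ is $L$ computed from the prior given $U$, Markov's inequality gives $P(L_U>L+x)\le e^{-x}$. Hence $EL_U^k\le KL^k$ for $k\le5$.

**(F4)** The *information density* $\iota$ of some data is the logarithm of the ratio of posterior to prior at the true $\theta$. Its mean is the mutual information. If $\iota'$ belongs to more informative data, then $Ee^{\iota-\iota'}\le1$, so $P(\iota'\le\iota-x)\le e^{-x}$. In particular, $E\max(-\iota,0)\le1$.

### A.1 A normal version of the problem

Let $Z=(z_1,\dots,z_n)$ consist of independent $N(0,I_p)$ vectors, and fix gains $a_1\ge\dots\ge a_r>0$ with capacity $C$. At step $t=1,\dots,r$, a *scheme* picks an unused row $i_t$ and an unused *slot* $k_t\le r$. The choice may depend on $Z$, past observations and independent randomization. The scheme then observes $\sqrt{a_{k_t}}\,z_{i_t}^{\mathrm T}\theta$ plus standard normal noise.

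A scheme is *$\gamma$-ordered* if $k_t=t$ for $t\le k_0:=\lceil\gamma r\rceil$. Let $I$ and $\iota$ be its information and information density, given $Z$ and the randomization.

**Proposition 1** *Let $\epsilon\in(0,1)$ and $\gamma\in(0,1]$. Every $\gamma$-ordered scheme has the following properties.*

*(a) $I\le\Phi\{(1+\epsilon)C\}+KL^3$.*

*(b) If $\|\theta\|^2\le V$ surely and $L$ is computed from this bound, then $\iota\ge\phi_{(1-\epsilon)C}(\theta)-KL^5$ with probability at least $1-n^{-3}$.*

*(c) For every event $\mathcal A$ determined by $Z$, $E(\iota1_{\mathcal A})\ge P(\mathcal A)\,\Phi\{(1-\epsilon)C\}-KL^5$.*

In proving this we rescale $\theta$ so that $a_1=1$. Since $E(z_{i_t}^{\mathrm T}\theta)^2\le nV$, a single step gains at most $L$. Also, every nonincreasing sequence $f_t\ge0$ satisfies
$$\sum_{t\le r}f_{\min(t,k_0)}\le\gamma^{-1}\sum_{t\le r}f_t .\tag{A.1}$$

**Lemma 1** *Let $1<\kappa\le2$, and let $\tilde C$ be $C$ times a factor in $(0,2]$. There is a positive function $T$ of $\theta$, taking at most $KL$ values, with*
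$$E\{J_T(T/\kappa)+\tilde C^*(T)\}\le\Phi(\tilde C)+2 .$$
*Moreover, $\Phi(\kappa\tilde C)\le\kappa^2\Phi(\tilde C)+KL$. Here $K$ depends on $\kappa$.*

*Proof.* Since $\tilde C^*(2n)=0$, some $\lambda(\theta)\le2n$ attains the infimum in (4) within one. Let $T$ be the least number $\kappa^l/(1+V)$, $l=0,1,\dots$, that is at least $\lambda(\theta)$. Then $T/\kappa\le\max\{\lambda(\theta),1/(1+V)\}$, and the first claim follows from (F1) and (F2).

For the second, use $\lambda=\kappa T$ in (4). We have $(\kappa\tilde C)^*(\kappa T)=\kappa\tilde C^*(T)$, and by (F2) and concavity,
$$Ej(\theta,\kappa T)\le EJ_T(\kappa T)+\mathrm{Ent}(T)\le\kappa^2EJ_T(T/\kappa)+\log(KL).\qquad\square$$

A *plan* is a deterministic sequence of choices $(i_t,k_t)$. We run all plans with the same $\theta$, $Z$ and noise variables. Selection contributes no factor to the likelihood, so the posterior of a scheme is that of the plan it happens to follow.

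For a plan, let $\mathcal F_t$ be generated by $z_{i_1},\dots,z_{i_t}$, by $\theta$ and by all the noise variables. Then $z_{i_t}$ is independent of $\mathcal F_{t-1}$.

**Lemma 2** *For each plan let $D_t$ be $\mathcal F_t$-measurable, depend only on the first $t$ choices, and satisfy $E(e^{D_t}\mid\mathcal F_{t-1})\le1$. For $x\ge0$, with probability at least $1-e^{-x}$,*
$$D_1+\dots+D_t\le t(3\log n+x)\quad\text{for all plans and all }t.$$

*Proof.* There are at most $n^{2t}$ ways to make $t$ choices. By Markov's inequality, the failure probability is at most $\sum_{t\ge1}n^{-t}e^{-tx}\le e^{-x}$. $\square$

### A.2 The upper bound

*Proof of Proposition 1(a).* Fix $v_0\ge0$, and put $\lambda_k=a_k/(1+a_kv_0)$ and $\Lambda=\sum_k\lambda_k$. The tangent at $v_0$ gives $c(a_kv)\le c_k+\lambda_kv/2$, where $c_k\ge0$ and $\sum_kc_k=C^*(\Lambda)$. We first prove
$$I\le J\{(1+2\eta)^3\Lambda\}+C^*(\Lambda)+KL^3 .\tag{A.2}$$

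*Step 1: blocks.* Let $M=\lceil8L/\eta^2\rceil$ and $N=\lceil M/\eta\rceil$. If $k_0<N$, then $I\le rL\le KL^2$. Otherwise $\lambda_{k_t}\le\eta\Lambda/M$ for $t>N$.

Divide the steps after $N$ into blocks $1,\dots,M$, closing a block as soon as its total weight $\sum\lambda_{k_t}$ reaches $\Lambda/M$. The last blocks may be short or empty. Each has weight at most $w=(1+\eta)\Lambda/M$. Let $F_b(\lambda)$ be the information in $W_\lambda$ together with all steps up to the end of block $b$. Then $F_0(\lambda)\le J(\lambda)+NL$ and $F_M(\lambda)\ge I$.

*Step 2: one block.* Start from the data defining $F_b(\lambda)$, and run block $b+1$ with extra observations, which the scheme ignores. Put $q=2/(\eta w)$. Before each step, as long as the posterior covariance has an eigenvalue $v>q$, observe the component of $\theta$ along its eigenvector with $N(0,q)$ noise.

Such an observation gains at most $v/(2q)$. By comparison with the best linear estimator, it lowers the expected trace of the posterior covariance by at least $v^2/(v+q)\ge v/2$. That trace is a nonnegative supermartingale with initial mean $2F_b'(\lambda)$. So the extra observations have finite expected number, and their total gain is at most $2F_b'(\lambda)/q=\eta wF_b'(\lambda)$.

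Let $Q_t\preceq qI_p$ be the posterior covariance just before step $t$. That step gains at most $c_{k_t}+\frac12\lambda_{k_t}z_{i_t}^{\mathrm T}Q_tz_{i_t}$. Summing over the block,
$$E\sum\lambda_{k_t}\operatorname{tr}Q_t\le2wF_b'(\lambda).$$
This holds because the running sum, plus the unused part of $w$ times the current trace, is a supermartingale.

Put $R_t=z_{i_t}^{\mathrm T}Q_tz_{i_t}-(1+\eta)\operatorname{tr}Q_t$ within the block, and $R_t=0$ outside it. Since $-\frac12\log(1-2u)\le(1+\eta)u$ for $0\le u\le\eta/4$, Lemma 2 applies to
$$D_t=\frac{\eta}{4q}\min(1,\lambda_{k_t}/\lambda_{k_0})R_t .$$
For an ordered scheme, $\lambda_{k_t}R_t=(4q/\eta)\lambda_{\min(t,k_0)}D_t$. Summation by parts, (A.1) and integration over $x$ give
$$E\sum\lambda_{k_t}R_t\le\frac{4q\Lambda}{\eta\gamma}(3\log n+1)\le KML .$$
With $h=(1+2\eta)w$, the chain rule now yields
$$F_{b+1}(\lambda)\le F_b(\lambda)+hF_b'(\lambda)+\rho_b,\qquad\rho_b=E\sum_{t\in\text{block }b+1}c_{k_t}+KML .$$

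*Step 3: all blocks.* Put $f(b,l)=F_b(lh)$. By concavity, for $l\ge1$,
$$f(b+1,l)+f(b,l-1)\le2f(b,l)+\rho_b .$$
Start a walk at $(0,l_0)$, where $l_0=\lceil(1+\eta)M\rceil$. At each move it raises $b$ or lowers $l$ by one, with equal probability. It stops when $b=M$ or $l=0$. Along the walk, $f(b,l)-\sum_{b'<b}\rho_{b'}$ is a supermartingale.

By Hoeffding's inequality, the walk stops at $l=0$ with probability at most $e^{-\eta^2M/8}\le1/n$. Therefore
$$(1-1/n)I\le J(l_0h)+NL+C^*(\Lambda)+KM^2L .$$
As $I\le nL$, this proves (A.2) for $0<\Lambda\le\sum_ka_k$. Larger $\Lambda$ follow by monotonicity, because $C^*$ vanishes there.

*Step 4: choice of $\Lambda$.* Let $\kappa^2=1+\epsilon$ and $(1+2\eta)^3\le\kappa$. Take $T$ from Lemma 1 with $\tilde C=\kappa^2C$. Apply (A.2) to the prior given $T$, with $\Lambda=T/\kappa^2$. Since $C^*(T/\kappa^2)\le\tilde C^*(T)$, and conditioning on $T$ costs at most $\mathrm{Ent}(T)$, the claim follows from (F3). $\square$

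### A.3 The lower bound

We first show that almost every row is informative unless the posterior has appreciable mass near a subspace of low dimension. Let $\varphi$ be the standard normal density. For a distribution $P$ on $\mathbb R$ and $0<\alpha\le1/2$, define, as in Gallager (1965),
$$g_\alpha(P)=\sup_f\iint\varphi(y-x)^{1-\alpha}f(y)^\alpha\,dy\,P(dx)=\|\varphi^{1-\alpha}*P\|_{1/(1-\alpha)},$$
where $f$ ranges over probability densities. The function $g_\alpha$ is convex in $P$ and at most one, and $g_\alpha^{1/\alpha}$ is nondecreasing in $\alpha$.

Let $\mathcal I(P)$ be the mutual information between a draw from $P$ and its observation in standard normal noise. Jensen's inequality gives $g_\alpha(P)\ge e^{-\alpha\mathcal I(P)}$.

**Lemma 3** *There are $\alpha\in(0,1/2)$ and $K_0\ge1$, depending only on $\eta$, with the following property. Let $a,v>0$ and let $m\ge1$ be an integer. Suppose that a probability measure $\nu$ gives mass at most $\delta\le1/\{K_0(1+av)\}$ to the open $\sqrt v$-neighborhood of every affine subspace of dimension at most $K_0m$. Let $P_z$ be the law of $\sqrt a\,z^{\mathrm T}\theta$ under $\nu$. Then, with probability at least $1-e^{-m}$ over $z\sim N(0,I_p)$,*
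$$g_\alpha(P_z)\le\exp\{-\alpha(1-\eta)c(av)\}.$$

*Proof.* Put $w=av$ and $w_0=\eta/4$, and define $w_1$ by $\eta c(w_1)=\log9$.

*The case $w\ge w_1$.* We have $g_{1/2}(P)^2=\iint e^{-(x-x')^2/8}P(dx)P(dx')$. Expand the $m$th power of this expression using $m$ independent pairs from $\nu$.

Given the earlier pairs, the difference of the next pair is at distance at least $\sqrt v$ from the span of the earlier differences, except with probability $\delta$. Its projection on $\sqrt a\,z$ is then conditionally normal with variance at least $w$. Hence
$$E\,g_{1/2}(P_z)^{2m}\le\{\delta+(1+w/4)^{-1/2}\}^m\le\{3e^{-c(w)}\}^m .$$
By Markov's inequality, $g_\alpha^{1/\alpha}\le g_{1/2}^2\le9e^{-c(w)}\le e^{-(1-\eta)c(w)}$ with the required probability.

*The case $w<w_1$.* Put $w'=\max(w,w_0)$. Suppose first that each of $X_1,\dots,X_N$ is, given its predecessors, normal with variance at least $w'$. Let $\hat P$ be their empirical law, and put $\alpha'=\eta/8$.

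In $L^{1/(1-\alpha')}(\mathbb R)$, the function $\varphi^{1-\alpha'}(\cdot-X_l)$ has norm one. Its conditional mean has norm at most $\{1+(1-\alpha')w'\}^{-\alpha'/2}$. Martingale differences satisfy $E|\sum_l\Delta_l|^t\le2\sum_lE|\Delta_l|^t$ for $1\le t\le2$ (von Bahr and Esseen, 1965). Applying this at each $y$ and integrating, we get
$$Eg_{\alpha'}(\hat P)\le e^{-\alpha'(1-\alpha')c(w')}+4N^{-\alpha'} .$$
Since $E\mathcal I(\hat P)\ge-\log\{Eg_{\alpha'}(\hat P)\}/\alpha'$, we can fix $N=N(\eta)$ so that
$$E\mathcal I(\hat P)\ge(1-\eta/4)c(w')\quad\text{for all }w'\in[w_0,w_1].\tag{A.3}$$

Now draw $m'$ independent $N$-tuples from $\nu$. Let $U_i\in[0,\log N]$ be $\mathcal I$ of the empirical law of the projections of the $i$th tuple on $\sqrt{w'/v}\,z$. Suppose that $Nm'\le K_0m$.

Except with probability $N\delta\le\eta/8$, each member of a new tuple is at distance at least $\sqrt v$ from the span of all vectors drawn before it. By (A.3), the mean of $U_i$, given the earlier tuples and their projections, is then at least $u_0=(1-3\eta/8)c(w')$. Put $\bar U(z)=E(U_1\mid z)$. Jensen's inequality and Hoeffding's lemma give, for $t>0$,
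$$Ee^{-tm'\bar U(z)}\le Ee^{-t\sum_iU_i}\le\exp\{-tm'u_0+t^2m'(\log N)^2/8\}.$$
Take $m'$ to be a large constant multiple of $m$, and choose $K_0$ accordingly. Then $\bar U(z)\ge(1-\eta/2)c(w')$ with probability at least $1-e^{-m}$.

Now let $\hat P$ be the empirical law of one tuple at the true gain $a$. Information is concave in the gain, so on this event
$$E\{\mathcal I(\hat P)\mid z\}\ge(w/w')\bar U(z)\ge(1-3\eta/4)c(w).\tag{A.4}$$

It remains to pass from $\mathcal I$ to $g_\alpha$. Let $\varphi_1,\dots,\varphi_N$ be the normal densities centered at the atoms of $\hat P$. The maximizing density $f$ in $g_\alpha(\hat P)$ is proportional to $(\sum_l\varphi_l^{1-\alpha})^{1/(1-\alpha)}$, and it satisfies $\varphi_l/f\le N^2$. On $(0,N^2]$, a comparison of second derivatives shows that
$$(1-\alpha)x+\alpha-x^{1-\alpha}\ge\alpha(1-\alpha)N^{-2\alpha}(x\log x-x+1).$$
Substitute $x=\varphi_l/f$, integrate against $f$ and average over $l$. This gives
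$$1-g_\alpha(\hat P)\ge\alpha(1-\alpha)N^{-2\alpha}\mathcal I(\hat P).$$
Choose $\alpha$ with $(1-\alpha)N^{-2\alpha}\ge1-\eta/4$. Since $P_z=E(\hat P\mid z)$, convexity and (A.4) give $g_\alpha(P_z)\le1-\alpha(1-\eta)c(w)$. $\square$

*Proof of Proposition 1(b).* Take $\eta$ small compared with $\epsilon\gamma$. Let $\rho=1/(K_1L)$, where the constant $K_1$ is fixed in Step 4.

*Step 1: grids.* Put $t_0=\lceil1/\rho\rceil$. If $r\le t_0$, the claim follows from (F1) and (F4). Otherwise set $t_b=\min(r,t_{b-1}+\lceil\rho t_{b-1}\rceil)$ until $t_{b^*}=r$. Block $b$ consists of the steps in $(t_{b-1},t_b]$.

Put $\lambda_l=(1+\rho)^l/(1+V)$ and $h_l=\rho\lambda_l$, up to the first $l^*$ with $\lambda_{l^*}\ge2n$. Then $b^*+l^*\le KL^2$. Let $\iota(b,l)$ be the information density of the first $t_b$ steps together with $W_{\lambda_l}$. Let $\mathcal V$ consist of the numbers $(1+\eta)^i/n$, $i\ge0$, up to the first that is at least $V$.

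Remove from block $b$ its $\lfloor\eta\rho t_{b-1}\rfloor$ largest gains, or all of them if there are fewer. Let $G_b$ be $1-\eta$ times the capacity of the remaining gains.

Every gain in the block is at most $a_{\min(t_{b-1},k_0)}$. Also $\rho t_{b-1}\le3(t_{b-1}-t_{b-2})$, with $t_{-1}=0$. By (A.1), the removed gains have total capacity at most $3\eta C/\gamma$, and for $0\le u\le e^L$,
$$G_b(u)\le\frac{2\rho}{\gamma}C(u),\qquad\sum_bG_b(u)\ge\Big(1-\frac{4\eta}\gamma\Big)C(u)-t_0L .\tag{A.5}$$

*Step 2: a dichotomy.* Let $x=K_2L$, and fix $b\ge1$, $l<l^*$ and $v\in\mathcal V$. We claim that, with $\Delta=KL^3$ and outside an event of probability $4e^{-x}$, at least one of the following holds:
$$\iota(b,l)-\iota(b-1,l)\ge G_b(v)-\Delta,\tag{A.6}$$
$$\iota(b,l+1)-\iota(b,l)\le(1+\eta)^2h_lv/2+\Delta.\tag{A.7}$$

Set $m=\lceil3(1+3\log n+x)/(\eta\rho)\rceil\le KL^2$ and $\delta=e^{-L}/K_0$. We carry a finite measure $\nu$ through block $b$, starting from the posterior at $(b-1,l)$.

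Before each step, look for an affine subspace of dimension at most $K_0m$ whose open $\sqrt v$-neighborhood holds more than a fraction $\delta$ of the current mass. If there is one, record it and delete that neighborhood from $\nu$. Repeat, at most $\lceil L/\delta\rceil$ times. The search can be made measurable by using a countable dense family of subspaces.

If the limit on repetitions is reached, the mass has been multiplied by at most $e^{-L}$. Otherwise either $\nu=0$ or its normalization satisfies the hypothesis of Lemma 3. In the last case, call the step *bad* if $z_{i_t}$ violates the conclusion of that lemma. All other steps are *good*.

After the step, multiply $\nu$ by $\{f_\theta(y)/f(y)\}^{1-\alpha}$. Here $y$ is the new observation, $f_\theta$ is its density given $\theta$, and $f$ is its posterior predictive density. By construction,
$$\nu(\mathbb R^p)\exp\Big\{\alpha(1-\eta)\sum_{t\text{ good}}c(a_{k_t}v)\Big\}$$
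is a supermartingale. The final mass of $\nu$ is the posterior mean of $1\{\theta\text{ not deleted}\}\,e^{-\alpha\{\iota(b,l)-\iota(b-1,l)\}}$. So, except with probability $e^{-x}$, either $\theta$ is deleted or
$$\iota(b,l)-\iota(b-1,l)\ge(1-\eta)\sum_{t\text{ good}}c(a_{k_t}v)-x/\alpha .$$

Apply Lemma 2 with $D_t=m1\{t\text{ bad}\}-1$ within the block and $D_t=0$ outside it. Except with probability $e^{-x}$, at most $\eta\rho t_{b-1}$ steps are bad. Thus (A.6) holds unless $\theta$ is deleted.

In each recorded subspace, take a $\sqrt{\eta v}$-net of the points of norm at most $\sqrt V+\sqrt v$. The union $\mathcal N$ of these nets is determined by the data at $(b,l)$, and $\log|\mathcal N|\le KmL$. A deleted $\theta$ is within squared distance $(1+\eta)v$ of some $\theta_0\in\mathcal N$.

Now let $f_\theta$ and $f$ be the conditional and predictive densities of $W_{\lambda_{l+1}}-W_{\lambda_l}$, and let $\bar f$ be the average of $f_{\theta'}$ over $\theta'\in\mathcal N$. By Markov's inequality, $\bar f\le e^xf$ at the observed value, except with probability $e^{-x}$. The left side of (A.7), which is $\log(f_\theta/f)$, is then at most
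$$\log(f_\theta/f_{\theta_0})+\log|\mathcal N|+x .$$
The first term is conditionally $N(D/2,D)$, with $D=h_l\|\theta-\theta_0\|^2$. It is at most $(1+\eta)D/2+x/\eta$, except with probability $e^{-x}$. This proves the claim.

*Step 3: boundary values.* The last argument with $\mathcal N=\{0\}$ shows that (A.7) holds for the largest $v\in\mathcal V$. It also shows that $\iota\ge\iota(b^*,0)-\Delta$. By (F4), (A.6) holds for $v=1/n$.

Next let $\iota_W(\lambda)$ be the information density of $W_\lambda$ alone. For fixed $\theta$, we have $e^{-\iota_W(\lambda)}=H_\lambda(g)$, where $g$ is standard normal and
$$H_\lambda(g)=E_{\theta'}\exp\{\sqrt\lambda\,g^{\mathrm T}(\theta'-\theta)-\lambda\|\theta'-\theta\|^2/2\}.$$
The Ornstein–Uhlenbeck operator $\mathcal T$ with correlation $\sqrt{1-\eta}$ maps $H_\lambda$ to $H_{(1-\eta)\lambda}$. The reverse hypercontractive inequality of Borell (1982) states that $E\log\mathcal TH\ge\eta^{-1}\log EH^\eta$ for positive $H$. Hence
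$$E\{e^{-\eta\iota_W(\lambda)}\mid\theta\}\le e^{-\eta j(\theta,(1-\eta)\lambda)} .$$
Together with (F4), this gives, except with probability $2e^{-x}$,
$$\iota(b,l)\ge j\{\theta,(1-\eta)\lambda_l\}-\Delta .\tag{A.8}$$

Steps 2 and 3 involve at most $KL^5$ exceptional events. Choose $K_2$ so that their total probability is at most $n^{-3}$, and fix an outcome outside them. For each $(b,l)$, let $v(b,l)$ be the largest element of $\mathcal V$ that satisfies (A.6). It also satisfies (A.7) with $(1+\eta)^2$ replaced by $\kappa=(1+\eta)^3$.

*Step 4: an auxiliary chain.* All the quantities above are now fixed numbers. Start a continuous-time Markov chain at $(b^*,0)$. From $(b,l)$, with $v=v(b,l)$, it lowers $b$ at rate one and raises $l$ at rate $2G_b'(v)/(\kappa h_l)$. It stops when $b=0$ or $l=l^*$.

Write $\tilde E$ for expectation over the chain. By Dynkin's formula, (A.6) and (A.7),
$$\iota(b^*,0)\ge\tilde E\Big[\iota(\text{final state})+\int\{G_b(v)-vG_b'(v)\}\,dt\Big]-(b^*+l^*)\Delta .\tag{A.9}$$
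By concavity, the integrand is at least $G_b(u)-uG_b'(v)$ for every $u\ge0$. In particular, it is nonnegative.

Build the chain from independent standard exponential variables $\omega_b$ and $\xi_l$. It leaves the value $b$ after time $\omega_b$. It leaves the value $l$ when the upward rate, integrated over its stay there, reaches $\xi_l$.

Put $\tilde C=(1-\epsilon)C$, and let $u_l$ attain the supremum in $\tilde C^*\{(1-\eta)\lambda_l\}$. Then $u_l\le2n/\lambda_0=e^L$ and $(1-\eta)\lambda_lu_l/2\le C(u_l)$. Consider the inequalities
$$\sum_{l'\le l}h_{l'}\xi_{l'}\le(1+\eta)\lambda_l,\qquad\sum_b\omega_bG_b(u_l)\ge\sum_bG_b(u_l)-\eta C(u_l).$$
By Bernstein's inequality and (A.5), each fails with probability at most $\exp(-c_0\eta^2\gamma/\rho)$, where $c_0>0$ is absolute. For large $K_1$, they hold for all $l$ with probability at least $1-1/n$.

Suppose that they hold and that the chain stops at $(0,l)$. The integral in (A.9) is then at least
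$$\Big(1-\frac{5\eta}\gamma\Big)C(u_l)-(1+\eta)^4\frac{\lambda_lu_l}2-t_0L\ \ge\ \tilde C^*\{(1-\eta)\lambda_l\}-t_0L .$$
If the chain stops at $l=l^*$, this conjugate is zero, so the integral has the same lower bound. In both cases, (A.8) shows that the bracket in (A.9) is at least $\phi_{\tilde C}(\theta)-KL^3$.

The bracket is always at least $-\Delta$, and $\phi_{\tilde C}\le nL$. Since $(b^*+l^*)\Delta\le KL^5$, the claim follows. $\square$

*Proof of Proposition 1(c).* For a bounded prior, the claim follows from (b), (F1), (F4) and the independence of $\theta$ and $Z$. In general, condition on $T=\lceil\log(1+\|\theta\|^2)\rceil$. For each $Z$, this can only lower the information. By Markov's inequality, $ET^5\le KL^5$ and $\mathrm{Ent}(T)\le KL$. By (F2), $E\Phi_T\ge\Phi-\mathrm{Ent}(T)$. $\square$

### A.4 Proofs of the main results

*Proof of Theorem 1.* The full data carry at most $\frac p2\log(1+na_1V)\le pL$, and $\Phi(2C_r)\le J(2na_1)\le pL$. Likewise, every rule gains at most $rL$, and $\Phi(2C_r)\le2rL$. So we may assume that $p\ge K\log n$ and $r\ge1/\eta$.

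Write $u_i=z_i/\|z_i\|$ with $z_i$ standard normal. Let $\mathcal G$ be the event that every $\|z_i\|^2/p$ lies between $(1+\eta)^{-1}$ and $1+\eta$. It is independent of $X$ and has probability at least $1-n^{-3}$. On $\mathcal G$, the response $y_i/\sigma$ is an observation along $z_i$ whose gain is within a factor $1+\eta$ of $a_i$. An observation can be turned into one of any smaller gain by adding noise and rescaling.

(ii) On $\mathcal G$, $\mathrm{MAH}_r$ can simulate the $1$-ordered scheme with rows $1,\dots,r$ and gains $a_k/(1+\eta)^2$. The capacity of this scheme is at least $C_r/(1+\eta)^2$. Now apply Proposition 1(c), using $\Phi(C_r)\le nL$.

For $\mathrm{LEV}_r$, put $\Gamma=\sum_id_i^2u_iu_i^{\mathrm T}$, so that $h_{ii}=d_i^2u_i^{\mathrm T}\Gamma^{-1}u_i$. By the matrix Chernoff bound (Tropp, 2012), the condition number of $\Gamma$ exceeds $1+\eta$ with probability at most $2p\exp\{-c_0\eta^2\sum_id_i^2/(pd_1^2)\}$. Under (5), this is at most $n^{-3}$.

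Outside that event, the $k$th largest squared distance among the selected rows is at least $d_k^2/(1+\eta)$. Indeed, either rows $1,\dots,k$ are all selected, or every selected row has at least the leverage of one of them. So the same argument applies to the scheme that takes the selected rows in decreasing order of distance.

(i) Put $k=\lceil\eta r\rceil$ and $r'=\min(n,r+k)$. We construct a scheme $\mathcal S$, with gains $(1+\eta)a_1,\dots,(1+\eta)a_{r'}$, that simulates $\mathcal R$ on $\mathcal G$. If $r'=n$, or if $\mathcal G$ fails, it takes the rows in order.

Otherwise it first observes rows $1,\dots,k$ in their own slots, and then runs $\mathcal R$. A request for a row $i\le k$ is answered from the stored observation. A row $i>k$ is observed in the free slot of largest index not exceeding $\min(i,r')$. At the end, any free slots are filled with unused rows.

A suitable slot always exists. If not, let $k+1,\dots,i'$ be the maximal run of occupied slots, so that $i'\ge\min(i,r')$. If $i'=r'$, then $r$ requests have already been made. If $i'<r'$, slot $i'+1$ is free, so every occupant of the run has its index in $(k,i']$. Together with $i$, this gives $i'-k+1$ distinct indices in that interval, which is impossible.

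The scheme $\mathcal S$ is $(\eta/2)$-ordered, and its capacity lies between $C_r$ and $(1+2\eta)^2C_r$. For every function $U$ of $\Theta$,
$$I(U;\mathcal S)\ge P(\mathcal G)I(U;\mathcal R)\ge I(U;\mathcal R)-L .\tag{A.10}$$
Proposition 1(a) completes the proof. $\square$

*Proof of Corollary 1.* By concavity, each added row has capacity at least $cC_r/r$. Hence $C_{r^+}\ge(1+c\epsilon)C_r$, and we apply Theorem 1 with tolerance $c\epsilon/3$. For normal covariates, every rule is itself a $1$-ordered scheme with equal gains, so Proposition 1 applies directly. $\square$

*Proof of Theorem 2.* As before, we may assume that $p\ge K\log n$ and $r\ge1/\eta$. Fix a small $\epsilon'>0$. For every prior, Proposition 1 and Theorem 1 place both $I(\theta;\mathcal S)$ and $I(\theta;\mathrm{MAH}_r)$ between $\Phi\{(1-\epsilon')C_r\}-KL^5$ and $\Phi\{(1+\epsilon')C_r\}+KL^5$. By Lemma 1, they differ by at most $\frac\epsilon2I(\theta;\mathrm{MAH}_r)+KL^5$.

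Apply this to the original prior and, using (F3), to the prior given $U$. The result follows from $I(U;\cdot)=I(\theta;\cdot)-I(\theta;\cdot\mid U)$ and (A.10). The proof for $\mathrm{LEV}_r$ is the same. $\square$

*Proof of Theorem 3.* We use Fano's inequality in the following form. If a vector in $\{0,\pm\beta_0\}^p$ can be estimated with $D$ wrong coordinates on average, then its posterior entropy is at most $1+D\log(2p)$. For the priors below, symmetry gives $j(\theta,\lambda)=J(\lambda)$.

(i) Let $H=\log\binom ps\sim s\log(p/s)$ and $\Lambda=\sum_{k\le r}a_k$. By Theorem 1 and (F1), every rule leaves posterior entropy at least
$$H-\min\big[(1+\epsilon)C_r(s\beta_0^2),\,J\{(1+\epsilon)\Lambda\}\big]-KL^5 .$$
If $A_r\le1-3\epsilon$, this is at least $\epsilon H$ for large $p$.

If $B_r\le1-3\epsilon$, define $\lambda\ge(1+\epsilon)\Lambda$ by $\lambda\beta_0^2=2(1-2\epsilon)(\sqrt{\log p}+\sqrt{\log s})^2$. Compare the coordinates of $W_\lambda/\sqrt\lambda$ with $\sqrt{2(1-2\epsilon)\log p}$. With probability tending to one, at least $N=\lfloor s^\epsilon\rfloor$ inactive coordinates lie above this level, and at least $N$ active ones lie below it.

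Pair them off. Exchanging any subset of the pairs does not lower the likelihood, so the true model has posterior probability at most $2^{-N}$. Thus $H-J(\lambda)\ge N/2$ for large $p$. In both cases, Fano's inequality gives the claim.

(ii) Since $A_r>1$, we have $n\ge r\ge s/L$. Events of probability $O(n^{-3})$ therefore have probability $o(1/s)$, and we call them negligible.

*Step 1: a short list.* Temporarily give the active coefficients independent random signs. The entropy of this prior is $H'\sim H$. Put $\mathcal H(\lambda)=H'-J(\lambda)$, $\tilde C=(1-\epsilon)C_r$, and
$$\lambda_1\beta_0^2=2(1+\epsilon)H'/s,\qquad\lambda_2\beta_0^2=2(1+\epsilon)(1+\sqrt\vartheta)^2\log p .$$
For small $\epsilon$ and large $p$, we have $\tilde C(s\beta_0^2)\ge(1+2\epsilon)H'$ and $\lambda_2\le(1-2\epsilon)\Lambda$. Coordinatewise thresholding and Fano's inequality give $\mathcal H(\lambda_1)\le s^{1-\delta}$ for some $\delta>0$, and $\mathcal H(\lambda_2)\le2$.

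We claim that $\mathcal H\le\tilde C^*+2$ everywhere. For $\lambda\ge\lambda_2$ this is immediate. For $\lambda\le\lambda_1$, convexity gives $\mathcal H(\lambda)\le H'(1-\lambda/\lambda_1)+s^{1-\delta}$, while the choice $v=s\beta_0^2$ gives $\tilde C^*(\lambda)\ge H'(1-\lambda/\lambda_1)+\epsilon H'$.

For $\lambda_1<\lambda<\lambda_2$, take $v=s^{1-\delta/2}/\Lambda$. Then $a_kv\le s^{-\delta/6}$ for $k>s^{1-\delta/3}$, so the tail condition gives $C_r(v)\sim\Lambda v/2$. Hence $\tilde C^*(\lambda)\ge\epsilon s^{1-\delta/2}/4\ge\mathcal H(\lambda)$, and the claim is proved.

It follows that $\phi_{\tilde C}\ge H'-2$. Apply Proposition 1(b) to the scheme in the proof of Theorem 1(ii), and then use (F4). Outside a negligible event, the true vector has posterior probability at least $e^{-KL^5}$. So at most $e^{KL^5}$ signed vectors have likelihood as large as the true one. By symmetry, this holds for every fixed true vector.

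*Step 2: a nearly correct model.* Return to positive coefficients, and flip the signs of the inactive columns at random. This changes neither the selected indices nor the law of the data. A listed vector with $k$ nonzero entries outside $S$ becomes nonnegative with probability at most $2^{-k}$.

By a union bound over the list, the maximum likelihood estimate $\tilde\beta$ among the nonnegative vectors has at most $KL^5$ wrong coordinates, outside a negligible event.

*Step 3: removing the remaining errors.* Drop the $\lceil\sqrt s\rceil$ most distant selected rows, and call the rest $(X',Y')$, with errors $\zeta'$. Put $\Gamma'=X'^{\mathrm T}X'$ and $m_0=\operatorname{tr}\Gamma'/p$.

Outside a negligible event, $m_0\sim\sigma^2\Lambda$ and $(u_i^{\mathrm T}u_{i'})^2\le K\log n/p$ for all $i\ne i'$. Therefore
$$\|\Gamma'\|_F^2\le K(s^{-1/2}+\log n/p)(\operatorname{tr}\Gamma')^2 .$$
Under both rules, the law of $\Gamma'$ is rotation invariant. Given its eigenvalues $\gamma_j$, its quadratic form at a fixed unit vector is distributed as $\sum_j\gamma_jg_j^2/\|g\|^2$, with $g$ standard normal. Bernstein's inequality and polarization show that all entries of $\Gamma'/m_0-I_p$ are at most $p^{-c}$ in absolute value, for some $c>0$, outside a negligible event.

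Define
$$\hat\beta=\tilde\beta+X'^{\mathrm T}(Y'-X'\tilde\beta)/m_0=\beta+(I_p-\Gamma'/m_0)(\tilde\beta-\beta)+X'^{\mathrm T}\zeta'/m_0 .$$
The middle term is $o(\beta_0)$ uniformly over the coordinates. Given $X$, the last term has normal coordinates with variance $\{1+o(1)\}/\Lambda$.

Select the variables with $\hat\beta_j>\beta_0/(1+\sqrt\vartheta)$. Since $\liminf B_r>1$, normal tail bounds show that the expected number of errors outside the negligible events tends to zero. Finally, keep at most $s$ of the selected variables. This at most doubles the number of errors, and it bounds that number by $2s$ on the negligible events. $\square$
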